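# Lower Bounds for Solving Equilibrium Problems without Subgradients in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection algorithms of Dinh and Kim solve an auxiliary convex program with an arbitrary regularization parameter $\rho>0$ and then compute a subgradient. We determine what is lost without the subgradient. We consider deterministic methods that use values of the bifunction $f$ free of charge and solve auxiliary programs with parameters at most $\rho$. The problems are unconstrained, $f(x,\cdot)$ is convex and $L$-smooth, and $F(x)=\nabla_2f(x,x)$ is $L$-Lipschitz. Suppose that $f$ is monotone and $F$ is $\mu$-strongly monotone. For fixed $\mu/L<1$ and small $\rho/L$, the optimal dimension-free number of auxiliary programs for relative accuracy $\varepsilon\le1/4$ is
$$\Theta\big((L/\rho)^{\gamma}\log(1/\varepsilon)\big),\qquad \gamma=\frac{\pi}{2\arcsin(\mu/L)} .$$
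If monotonicity is replaced by the corresponding Minty conditions and $\rho/L$ is small, no dimension-free bound exists.

**2020 Mathematics Subject Classification:** 90C33; 90C60; 65K15; 47H05

**Keywords:** Equilibrium problem; Minty solution; auxiliary problem; oracle complexity; Galerkin method

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathbb H$, and let $f$ be a bifunction that vanishes on the diagonal and is convex in its second argument. The equilibrium problem $\mathrm{EP}(C,f)$ and its Minty counterpart have the solution sets
$$S=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\},\qquad S_M=\{p\in C: f(y,p)\le0\ \ \forall y\in C\}.$$

Extending a method of Ye and He [19], Dinh and Kim [6] gave a weakly convergent and a strongly convergent algorithm for jointly weakly continuous $f$ with $S_M\ne\emptyset$. See [7] for recent variants, and [1] for a polynomial-time method for variational inequalities with a Minty solution. An iteration in [6] uses two kinds of information. It first solves the auxiliary problem
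$$y_\rho(x)=\arg\min\Big\{f(x,y)+\frac\rho2\|y-x\|^2:y\in C\Big\}.\tag{1.1}$$
It then computes a subgradient of $f(z,\cdot)$ at a point $z$ found by linesearch. Every $\rho>0$ is admissible.

Many other methods use only (1.1) and values of $f$. Examples are the iteration $x^{k+1}=y_\rho(x^k)$ [15], its relaxations, and derivative-free descent for gap functions [16]. Their analyses restrict $\rho$ or impose monotonicity conditions on derivatives of $f$; see the survey [4]. We ask whether a method of this kind can be efficient for every $\rho$. For an unconstrained variational inequality, (1.1) reveals the operator and nothing is lost. For general bifunctions the situation is different.

We take $C=\mathbb H$ and the two classes described in the abstract, and we count the auxiliary problems solved by a deterministic method. Precise definitions are in Section 2. For fixed $\mu/L<1$ and sufficiently small $\rho/L$, the bounds are as follows.

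| | Monotone class | Minty class |
|---|---|---|
| Best method using only (1.1) and values | $\Theta((L/\rho)^\gamma\log(1/\varepsilon))$ | no finite bound |
| Algorithm 2 of [6] | $O((L/\rho)^2\log(1/\varepsilon))$ | $O((L/\rho)^2\log(1/\varepsilon))$ |

The first row is the contribution of this paper. The second is a routine estimate included for comparison. The exponent $\gamma$ exceeds $2$ as soon as $L>\sqrt2\mu$, equals $3$ for $L=2\mu$, and grows like $\pi L/(2\mu)$. The lower bounds also hold in Euclidean spaces of large dimension, where the hard problems satisfy all assumptions of [6].

The model does not cover randomized methods. Nor does it cover subproblems whose proximal centre differs from the first argument of $f$, such as the second step of the extragradient method in [18]. The matching upper bound uses finite-dimensional restricted problems, whose cost is not counted.

We know of no earlier lower bound in this model. Hazan and Koren [10] studied value and best-response oracles for finite zero-sum games. Hirsch, Papadimitriou and Vavasis [11] treated general Lipschitz fixed point problems, without monotonicity or Minty assumptions. We use the standard technique of revealing one coordinate at a time [5, 17].

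The exponent $\gamma$ comes from an inequality for nested Galerkin solutions. For linear inf-sup stable problems, Feischl [8] bounded the sum of $N$ squared Galerkin increments by $O(N^{1-\delta})$ for some $\delta>0$; related estimates for bases go back to [9, 12]. Lemma 3.1 gives the optimal exponent for strongly monotone Lipschitz operators, which may be nonlinear. The extremal example is a form of Babenko's conditional basis [2].

Section 2 fixes the classes and the model. Section 3 contains the upper bounds. Section 4 proves the lower bound for monotone problems, and Section 5 gives the nonmonotone example.

## 2 Preliminaries

Unless stated otherwise, $\mathbb H$ is infinite-dimensional. We write $P_K$ for the metric projection onto $K$ and $d(\cdot,K)$ for the distance to $K$. Fix $0<\mu<L$ and $0<\rho\le L$, and put
$$\sigma=\frac\mu L,\qquad \alpha=\frac2\pi\arcsin\sigma\in(0,1),\qquad\gamma=\frac1\alpha .$$
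Note that $\sigma/2\le\alpha\le\sigma$. All bifunctions $f:\mathbb H\times\mathbb H\to\mathbb R$ satisfy the following assumptions.

- **(B1)** $f$ is continuous, $f(x,x)=0$, and $f(x,\cdot)$ is convex with $L$-Lipschitz gradient.
- **(B2)** The operator $F(x)=\nabla_2f(x,x)$ is $L$-Lipschitz.

**Definition 2.1** The *monotone class* $\mathcal M(\mu,L)$ consists of those $f$ for which
$$f(x,y)+f(y,x)\le0,\qquad\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\forall x,y.$$
The *Minty class* $\mathcal N(\mu,L)$ consists of those $f$ for which some $p$ satisfies
$$f(x,p)\le0,\qquad\langle F(x),x-p\rangle\ge\mu\|x-p\|^2\qquad\forall x.$$

For a closed subspace $V$, a point $x\in V$ solves $\mathrm{EP}(V,f)$ exactly when $F(x)\perp V$. A strongly monotone Lipschitz operator has a unique zero, so $\mathcal M(\mu,L)\subset\mathcal N(\mu,L)$. In both classes $S=S_M=\{p\}$ and
$$\mu\|x-p\|\le\|F(x)\|\le L\|x-p\|.\tag{2.1}$$

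**Definition 2.2** A *method* is a deterministic procedure that accesses $f$ through adaptive queries of two kinds and then outputs a point $\hat x\in\mathbb H$.

- An *auxiliary query* submits $x\in\mathbb H$ and $\lambda\in(0,\rho]$, and receives $y_\lambda(x)$.
- A *value query* submits a nonzero finite-dimensional subspace $W$, and receives the restriction of $f$ to $W\times W$.

An *$(N,m)$-method* for a class $\mathcal C$ makes, on each $f\in\mathcal C$, at most $N$ auxiliary queries, and value queries whose dimensions add up to at most $m$. We denote by $Q(\mathcal C,\rho,\varepsilon)$ the least $N$ such that, for some finite $m$, an $(N,m)$-method achieves
$$\|\hat x-p\|\le\varepsilon\|p\|\qquad\forall f\in\mathcal C.$$
If there is no such $N$, we set $Q=\infty$.

Thus the origin is the starting point. Queries need not lie in the span of earlier answers, and the method may know $\mu,L,\rho,\varepsilon$. Any value $f(x,y)$, and hence the optimal value of (1.1), is available from a value query of dimension at most two.

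**Lemma 2.1** *Assume (B1), and let $v=y_\rho(x)-x$. Then*
$$-\langle F(x),v\rangle\ge\max\Big\{\rho\|v\|^2,\frac{\|F(x)\|^2}{2L}\Big\}\ge\sqrt{\frac{\rho}{2L}}\,\|F(x)\|\,\|v\|.$$
*In particular, $\|v\|\ge\|F(x)\|/(2L)$.*

**Proof.** The gradient of the objective in (1.1) equals $F(x)$ at $x$ and vanishes at $x+v$. It is $\rho$-strongly monotone and $2L$-Lipschitz. By the Baillon–Haddad theorem [3], it is also $1/(2L)$-cocoercive. These facts give the first inequality. The second follows by taking the geometric mean, and the last assertion follows from the Cauchy–Schwarz inequality. $\square$

## 3 Upper bounds for $\mathrm{EP}(\mathbb H,f)$

We first recall [6, Algorithm 2] in the present setting.

**Algorithm 1**

*Initialization.* Take $x^0=0$, $C_0=\mathbb H$ and $\eta\in(0,1)$.

*Iteration $k$.*

*Step 1.* Compute $v^k=y_\rho(x^k)-x^k$. Stop if $v^k=0$.

*Step 2.* Let $\eta_k$ be the largest $t\in\{\eta,\eta^2,\dots\}$ such that $-\langle F(x^k+tv^k),v^k\rangle\ge\frac\rho2\|v^k\|^2$. Put $z^k=x^k+\eta_kv^k$.

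*Step 3.* Put $H_k=\{x:\langle F(z^k),x-z^k\rangle\le0\}$, $C_{k+1}=C_k\cap H_k$ and $x^{k+1}=P_{C_{k+1}}(x^k)$.

**Proposition 3.1** *For $f\in\mathcal N(\mu,L)$, Algorithm 1 is well defined, stops only at $p$, and satisfies*
$$\|x^{k+1}-p\|^2\le\Big(1-\Big(\frac{\eta\sigma\rho}{16L}\Big)^2\Big)\|x^k-p\|^2.$$

**Proof.** Write $u=F(x^k)$, $v=v^k$ and $a=-\langle u,v\rangle$. If $v=0$, then $u=0$ and $x^k=p$. Otherwise, (B2) and Lemma 2.1 show that the test in Step 2 holds whenever $t\le a/(2L\|v\|^2)$. Hence
$$\eta_k\|v\|^2\ge\eta\min\Big\{\|v\|^2,\frac a{2L}\Big\}\ge\frac{\eta\|u\|^2}{4L^2}.$$
Since $\|F(z^k)\|\le\|u\|+L\eta_k\|v\|$, we get
$$d(x^k,H_k)\ge\frac{\rho\eta_k\|v\|^2}{2\|F(z^k)\|}\ge\frac\rho4\min\Big\{\frac{\eta_k\|v\|^2}{\|u\|},\frac{\|v\|}L\Big\}\ge\frac{\eta\rho\|u\|}{16L^2}.$$
Every $H_k$ contains $p$, so $\|x^{k+1}-p\|^2\le\|x^k-p\|^2-d(x^k,H_k)^2$. Now apply (2.1). $\square$

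Step 3 needs the vector $F(z^k)$. The next algorithm avoids it by solving the problem on the span of the answers received so far, in the spirit of simplicial decomposition [13].

**Algorithm 2**

*Initialization.* Take $V_0=\{0\}$ and $x^0=0$.

*Iteration $k$.*

*Step 1.* Compute $v^k=y_\rho(x^k)-x^k$. Stop if $v^k=0$.

*Step 2.* Put $V_{k+1}=V_k+\mathbb Rv^k$, and let $x^{k+1}$ solve $\mathrm{EP}(V_{k+1},f)$.

**Remark 3.1** For $f\in\mathcal M(\mu,L)$, the point $x^{k+1}$ exists and is unique, because $P_{V_{k+1}}F$ is strongly monotone and Lipschitz on $V_{k+1}$. Each iteration uses one auxiliary query and one value query.

The analysis rests on the following inequality. Below, integrals without limits are taken over the unit circle with normalized arc length, and complex powers are principal branches.

**Lemma 3.1** *Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz. Let $V_0\subset\dots\subset V_N$, $N\ge1$, be closed subspaces, and let $x^k\in V_k$ satisfy $F(x^k)\perp V_k$. If $D$ is the diameter of $\{x^0,\dots,x^N\}$, then*
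$$\sum_{k=0}^{N-1}\|x^{k+1}-x^k\|^2\le\frac{69}{(1-\sigma^2)^{3/2}}\,N^{1-\alpha}D^2.$$

**Proof.** Put $X_k=x^k-x^0$ and $Y_k=L^{-1}P_{V_N}F(x^k)$ for $0\le k\le N$. Put $X_k=Y_k=0$ for all other integers $k$. Since $Y_N=0$, all these vectors have norm at most $D$. Moreover,
$$\langle X_k,Y_j\rangle=0\qquad(k\le j),\tag{3.1}$$
and for $0\le j,k\le N$,
$$\langle X_k-X_j,Y_k-Y_j\rangle\ge\sigma\|X_k-X_j\|^2,\qquad\|Y_k-Y_j\|\le\|X_k-X_j\|.\tag{3.2}$$

The binomial series gives
$$h(z):=(1-z)^\alpha=\sum_{l\ge1}a_l(1-z^l),\qquad a_l>0,\quad\sum_{l\ge1}a_l=1.$$
Define
$$\mathcal E(X,Y)=\frac12\sum_{j<k}a_{k-j}\langle X_k-X_j,Y_k-Y_j\rangle,$$
where $j,k$ range over $\mathbb Z$. We estimate this quantity in two ways.

*Estimate from monotonicity.* Let $I$ be the part of $\mathcal E(X,X)$ in which both indices lie in $[0,N]$. The pairs with exactly one index in $[0,N]$ have total weight
$$\tau=\sum_{k=0}^N\sum_{l>k}a_l,$$
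including the factor $1/2$. By (3.1), these pairs contribute nothing to $\mathcal E(X,Y)$. Therefore (3.2) gives
$$\mathcal E(X,Y)\ge\sigma I,\qquad\mathcal E(X,X)\le I+\tau D^2,\qquad\mathcal E(Y,Y)\le I+\tau D^2.\tag{3.3}$$
The tails $\sum_{l>k}a_l$ have generating function $(1-z)^{\alpha-1}$. Hence $\tau$ is the coefficient of $z^N$ in $(1-z)^{\alpha-2}$, and
$$\tau=\prod_{j=1}^N\Big(1+\frac{1-\alpha}j\Big)\le eN^{1-\alpha}.\tag{3.4}$$

*Estimate from orthogonality.* In the complexification of $\mathbb H$, put $\hat X=\sum X_kz^k$ and $\hat Y=\sum Y_kz^k$. On $|z|=1$, their Hermitian product is
$$\zeta(z)=\sum_{k,j}\langle X_k,Y_j\rangle z^{k-j}.$$
Since $\frac12|1-z^l|^2=\operatorname{Re}(1-z^l)$, Parseval's identity gives $\mathcal E(X,Y)=\int(\operatorname{Re}h)\zeta$. The corresponding formulas hold for $\mathcal E(X,X)$ and $\mathcal E(Y,Y)$.

By (3.1), $\zeta$ is a polynomial in $z$ without constant term. Thus $\int h\zeta=0$, and
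$$\mathcal E(X,Y)=\int g\zeta\le\frac12\int|g|\big(\|\hat X\|^2+\|\hat Y\|^2\big),\qquad g:=\operatorname{Re}h-(1-\sigma^2)h.\tag{3.5}$$

Let $z=e^{i\omega}$ with $0<|\omega|\le\pi$. Then $|\arg h(z)|=\frac{\alpha\pi}2(1-\frac{|\omega|}\pi)$, and $\sin\frac{\alpha\pi}2=\sigma$. Convexity of the tangent gives
$$|\operatorname{Im}h|\le\Big(1-\frac{|\omega|}\pi\Big)\frac\sigma{\sqrt{1-\sigma^2}}\operatorname{Re}h.$$
Consequently,
$$|g|^2=\sigma^4(\operatorname{Re}h)^2+(1-\sigma^2)^2(\operatorname{Im}h)^2\le\sigma^2(\operatorname{Re}h)^2\Big(1-(1-\sigma^2)\frac{|\omega|}\pi\Big).$$
We also have
$$|\omega|\operatorname{Re}h\ge\sqrt{1-\sigma^2}\,|1-z|^{1+\alpha}\ge\tfrac12\sqrt{1-\sigma^2}\,|1-z|^2.$$
Using $\sqrt{1-t}\le1-t/2$, we obtain
$$|g|\le\sigma\big(\operatorname{Re}h-\kappa|1-z|^2\big),\qquad\kappa=\frac{(1-\sigma^2)^{3/2}}{4\pi}.$$

Insert this into (3.5) and use (3.3):
$$\sigma I\le\sigma(I+\tau D^2)-\frac{\sigma\kappa}2\sum_{k\in\mathbb Z}\|X_{k+1}-X_k\|^2.$$
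The last sum is therefore at most $2\tau D^2/\kappa$. The lemma follows from (3.4) and $8\pi e<69$. $\square$

**Theorem 3.1** *Let $B_\sigma=2208\,\sigma^{-6}(1-\sigma^2)^{-3/2}$. For $0<\rho\le L$ and $0<\varepsilon<1$, Algorithm 2 gives*
$$Q(\mathcal M(\mu,L),\rho,\varepsilon)\le\big\lceil(B_\sigma L/\rho)^\gamma\big\rceil\,\big\lceil\log_2(1/\varepsilon)\big\rceil.$$

**Proof.** The algorithm stops only at $p$, so assume that it has not stopped. Put $\Delta_k=\|x^k-p\|$. For $j\le k$, orthogonality gives Céa's estimate
$$\mu\Delta_k^2\le\langle F(x^k),x^k-p\rangle=\langle F(x^k),x^j-p\rangle\le L\Delta_k\Delta_j .$$
Thus $\Delta_k\le\Delta_j/\sigma$, and $\{x^j,\dots,x^{j+N}\}$ has diameter at most $2\Delta_j/\sigma$.

Since $F(x^{k+1})\perp v^k$, Lemma 2.1 and (2.1) yield
$$L\|x^{k+1}-x^k\|\ge\frac{\langle F(x^{k+1})-F(x^k),v^k\rangle}{\|v^k\|}\ge\sqrt{\frac\rho{2L}}\,\mu\Delta_k.$$
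For $j\le k<j+N$, it follows that $\|x^{k+1}-x^k\|^2\ge\sigma^4\frac\rho{2L}\Delta_{j+N}^2$. Summing and applying Lemma 3.1, we get
$$\Delta_{j+N}^2\le\frac{B_\sigma}4\,\frac L\rho\,N^{-\alpha}\Delta_j^2.$$
Every $\lceil(B_\sigma L/\rho)^\gamma\rceil$ iterations therefore halve the error. $\square$

## 4 Lower bound for monotone problems

In $\mathbb R^n$, let $E_k$ be the span of the first $k$ coordinate vectors, with $E_0=\{0\}$, and let $P_k=P_{E_k}$. The first lemma converts an operator into a bifunction whose auxiliary problems disclose only one new direction at a time.

**Lemma 4.1** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, and let $q\in\mathbb R^n$ satisfy $\langle\Phi(\xi),\xi-q\rangle\ge\mu\|\xi-q\|^2$ for all $\xi$. Suppose that $N<n$, $0<c\le1$, $\rho\le\mu c^2/16$, and*
$$\|P_{k+1}\Phi(\xi)\|\ge c\|\Phi(\xi)\|\qquad(\xi\in E_k,\ 0\le k<N).\tag{4.1}$$
*Let $\mathcal C=\mathcal N(\mu,L)$; if $\Phi$ is $\mu$-strongly monotone, one may also take $\mathcal C=\mathcal M(\mu,L)$. If $\dim\mathbb H\ge n+N+m+1$, then for every $(N,m)$-method for $\mathcal C$ there is $f\in\mathcal C$ with*
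$$\|p\|=\|q\|,\qquad\|\hat x-p\|\ge d(q,E_N).$$

**Proof.** *A continuous truncation.* For $0\ne b\in\mathbb R^n$, define
$$\Psi(b)_j=b_j\max\Big\{0,\,1-\frac{\|P_{j-1}b\|^2}{c^2\|b\|^2}\Big\},$$
and put $\Psi(0)=0$. This map is continuous. The sum $\langle\Psi(b),b\rangle$ is a left Riemann sum of the nonincreasing function $s\mapsto\max\{0,1-s/(c^2\|b\|^2)\}$ on $[0,\|b\|^2]$. Also, all the multipliers lie in $[0,1]$. Hence
$$\langle\Psi(b),b\rangle\ge\frac{c^2}2\|b\|^2,\qquad\|\Psi(b)\|^2\le\langle\Psi(b),b\rangle.\tag{4.2}$$
By (4.1),
$$\Psi(\Phi(\xi))\in E_{k+1}\qquad(\xi\in E_k,\ k<N).\tag{4.3}$$

*The bifunction.* Let $U:\mathbb R^n\to\mathbb H$ be a linear isometry, and write $x^\perp=x-UU^*x$. Put
$$u(x)=U\Phi(U^*x)+\mu x^\perp,\qquad w(x)=\tfrac12\big(U\Psi(\Phi(U^*x))+\mu x^\perp\big).$$
Dropping the argument $x$, we obtain from the definition of $\Psi$ and (4.2) that
$$\|u-w\|\le\|u\|,\qquad\langle w,u-w\rangle\ge\frac{c^2}8\|u\|^2.\tag{4.4}$$
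With $[u,w]$ denoting the segment, define
$$f_U(x,y)=\max_{g\in[u(x),w(x)]}\Big\{\langle g,y-x\rangle-\frac1\mu\|g-u(x)\|^2\Big\}.\tag{4.5}$$
This bifunction is continuous, is convex in $y$, and satisfies
$$\langle u(x),y-x\rangle\le f_U(x,y)\le\langle u(x),y-x\rangle+\frac\mu4\|y-x\|^2.\tag{4.6}$$
Its gradient in $y$ is the unique maximizer in (4.5):
$$\nabla_2f_U(x,y)=P_{[u,w]}\Big(u+\frac\mu2(y-x)\Big).$$
This is $\mu/2$-Lipschitz in $y$ and equals $u(x)$ at $y=x$. So (B1) and (B2) hold with $F=u$.

The assumption on $\Phi$ and (4.6) show that $f_U\in\mathcal N(\mu,L)$ with $p=Uq$. If $\Phi$ is $\mu$-strongly monotone, so is $u$. In that case (4.6) gives
$$f_U(x,y)+f_U(y,x)\le-\frac\mu2\|x-y\|^2,\tag{4.7}$$
and $f_U\in\mathcal M(\mu,L)$.

*The auxiliary problem.* Let $0<\lambda\le\rho$. By (4.4),
$$\Big\langle u-\frac\mu{2\lambda}w-w,\ u-w\Big\rangle\le\Big(1-\frac{\mu c^2}{16\lambda}\Big)\|u\|^2\le0.$$
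Thus $P_{[u,w]}(u-\frac\mu{2\lambda}w)=w$, that is, $\nabla_2f_U(x,x-w/\lambda)=w$. This is the optimality condition for the auxiliary problem, so
$$y_\lambda(x)=x-\frac{w(x)}\lambda.\tag{4.8}$$

*Choice of $U$.* We choose the columns $U_1,\dots,U_n$ while the method runs. Each new column is a unit vector orthogonal to the earlier columns and to all points and subspaces submitted so far. After $k$ auxiliary queries, exactly $k$ columns have been chosen.

For a vector $x$ submitted at this stage, alone or as an element of a subspace, the rule ensures that
$$U^*x=(\langle x,U_1\rangle,\dots,\langle x,U_k\rangle,0,\dots,0)\in E_k.$$
Hence $U^*x$ and $x^\perp$ are already determined.

Consider a value query $W$. For $x,y\in W$, the value (4.5) depends only on $\langle u(x),y-x\rangle$, $\langle w(x),y-x\rangle$ and $\|u(x)-w(x)\|$. These numbers are determined by $U^*x$, $U^*y$, $x^\perp$ and $y^\perp$. The query can therefore be answered without choosing a column.

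At an auxiliary query $(x,\lambda)$, we choose $U_{k+1}$. By (4.3), the answer (4.8) involves no later column.

At every stage, the answers are those of $f_U$ for every completion of $U$ that obeys the rule. The method therefore stays within its budget and outputs some $\hat x$. We choose the remaining columns orthogonal also to $\hat x$; the dimension assumption makes all choices possible. Then $U^*\hat x\in E_N$, and
$$\|\hat x-Uq\|\ge\|U^*\hat x-q\|\ge d(q,E_N).\qquad\square$$

We next construct Galerkin solutions that take $r$ steps of length at least one inside a set of diameter $O(r^{\alpha/2})$. In particular, the exponent in Lemma 3.1 is optimal, even for affine operators.

**Lemma 4.2** *Let $r\ge1$ be an integer and $D=2\sqrt{r^\alpha/\alpha}$. There are an $r\times r$ matrix $A$ and points $s^k\in E_k$, $0\le k\le r$, such that:*

*(a) $\|A\|\le1$ and $\langle A\xi,\xi\rangle\ge\sigma\|\xi\|^2$ for all $\xi$;*

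*(b) $P_kA(s^k-s^r)=0$;*

*(c) $d(s^{k+1},E_k)\ge1$ for $k<r$;*

*(d) $\|s^r-s^k\|\le D$.*

**Proof.** We work in the real Hilbert space of $L^2$ functions on the unit circle with real Fourier coefficients. Put $\beta=(1-\alpha)/2$, and let $\tilde A$ be multiplication by
$$\frac{(1-z)^\beta}{(1-\bar z)^\beta}.$$
This function has real Fourier coefficients and modulus one, and its argument lies in $[-\beta\pi,\beta\pi]$. Since $\cos\beta\pi=\sigma$, the operator $\tilde A$ satisfies (a).

Let $g_k=z^k(1-\bar z)^\beta$. Its Fourier coefficients vanish at indices above $k$, and its coefficient at $k$ is $1$. The coefficients of $\tilde Ag_k=z^k(1-z)^\beta$ vanish at indices below $k$. Consequently,
$$\langle\tilde Ag_k,g_j\rangle=0\quad(j<k),\qquad d\big(g_{k+1},\operatorname{span}\{g_1,\dots,g_k\}\big)\ge1.$$
Identify $\operatorname{span}\{g_1,\dots,g_r\}$ with $\mathbb R^r$ by Gram–Schmidt orthonormalization. Let $A$ be the compression of $\tilde A$ to this space, and put $s^k=g_1+\dots+g_k$. Then (a), (b) and (c) hold.

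For (d), let $l=r-k\ge1$. On $[0,\pi]$ we have $2\omega/\pi\le|1-e^{i\omega}|\le\omega$ and $|1-e^{il\omega}|\le\min\{2,\,l|1-e^{i\omega}|\}$. Therefore
$$\begin{aligned}
\|s^r-s^k\|^2&=\frac1\pi\int_0^\pi\frac{|1-e^{il\omega}|^2}{|1-e^{i\omega}|^{1+\alpha}}\,d\omega\\
&\le\frac1\pi\int_0^{2/l}l^2\omega^{1-\alpha}\,d\omega+\frac4\pi\int_{2/l}^\infty\Big(\frac\pi{2\omega}\Big)^{1+\alpha}d\omega\\
&\le\Big(\frac4\pi+\frac2\alpha\Big)l^\alpha\le D^2.\qquad\square
\end{aligned}$$

**Theorem 4.1** *Let $0<\rho\le\sigma^4L/512$ and $0<\varepsilon\le1/4$. Then*
$$Q(\mathcal M(\mu,L),\rho,\varepsilon)>\Big\lfloor\Big(\frac{\sigma^4L}{512\rho}\Big)^\gamma\Big\rfloor\,\big(\lfloor\log_2(1/\varepsilon)\rfloor-1\big).$$
*Consequently, in this range of parameters,*
$$Q(\mathcal M(\mu,L),\rho,\varepsilon)=\Theta\big((L/\rho)^\gamma\log(1/\varepsilon)\big),$$
*with constants depending only on $\mu/L$.*

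**Proof.** Denote the two factors in the lower bound by $r\ge1$ and $J\ge1$. Take $A$, $s^k$ and $D$ from Lemma 4.2, and write $s=s^r$. Put $N=Jr$ and $n=(J+1)r$, and define
$$q=(s,2^{-1}s,\dots,2^{-J}s),\qquad\Phi(\xi)=L\operatorname{diag}(A,\dots,A)(\xi-q).$$
By (a), $\Phi$ is $L$-Lipschitz and $\mu$-strongly monotone.

To verify (4.1), write $k=jr+i<N$ with $0\le i<r$. Let $q'\in E_{k+1}$ agree with $q$ in blocks $0,\dots,j-1$, equal $2^{-j}s^{i+1}$ in block $j$, and vanish in the later blocks. By (b), $P_{k+1}\Phi(q')=0$. For $\xi\in E_k$, strong monotonicity therefore gives
$$\|P_{k+1}\Phi(\xi)\|\ge\mu\|\xi-q'\|.$$
By (c) and (d),
$$\|\xi-q'\|\ge2^{-j},\qquad\|q'-q\|\le\frac2{\sqrt3}\,2^{-j}D.$$
Since $D\ge2$, it follows that
$$\|\Phi(\xi)\|\le L\big(\|\xi-q'\|+\|q'-q\|\big)\le2LD\|\xi-q'\|.$$
Thus (4.1) holds with $c=\sigma/(2D)$. By the choice of $r$,
$$\frac{\mu c^2}{16}=\frac{L\sigma^3\alpha}{256\,r^\alpha}\ge\frac{L\sigma^4}{512\,r^\alpha}\ge\rho.$$
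Finally, $0<\|q\|<2\|s\|$, so
$$d(q,E_N)=2^{-J}\|s\|>2^{-J-1}\|q\|\ge\varepsilon\|q\|.$$
Lemma 4.1 now gives the lower bound. Theorem 3.1 supplies the matching upper bound. $\square$

When $\mu/L$ is allowed to decrease, no bound polynomial in $L/\rho$ and $L/\mu$ is possible.

**Corollary 4.1** *If $L/\rho>7^4$ and $0<\mu\le7L(\rho/L)^{1/4}$, then*
$$Q(\mathcal M(\mu,L),\rho,1/4)\ge\exp\Big(\frac17(L/\rho)^{1/4}\Big).$$

**Proof.** Put $\sigma_0=7(\rho/L)^{1/4}<1$. The class contains $\mathcal M(\sigma_0L,L)$, to which we apply Theorem 4.1. The base of the power is $7^4/512>e$, and its exponent is at least $1/\sigma_0$. $\square$

**Remark 4.1** By (4.7), the hard bifunctions are themselves strongly monotone. By (4.6), they also satisfy the Lipschitz-type condition of [15]:
$$f(x,z)-f(x,y)-f(y,z)\le\langle F(x)-F(y),z-y\rangle+\frac\mu4\|z-x\|^2\le L\|x-y\|^2+L\|y-z\|^2.$$
Adding these two common assumptions therefore does not remove the lower bound.

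## 5 A nonmonotone example

Without monotonicity, the constant in (4.1) can be made independent of $N$. Lipschitz self-maps of an infinite-dimensional ball without approximate fixed points are known to exist [14]. We need an explicit finite-dimensional version that advances one coordinate at a time.

**Lemma 5.1** *For every $N\ge1$ there is a $4$-Lipschitz map $T:\mathbb R^N\to\mathbb R^N$ such that $\|T(\xi)\|=4$ for all $\xi$, and*
$$T(\xi)\in E_{k+1},\qquad\|\xi-T(\xi)\|\ge1\qquad(\xi\in E_k,\ 0\le k<N).$$

**Proof.** Let $e_1,\dots,e_N$ be the coordinate vectors and put $\varphi_j=\arctan\xi_j$. Define unit vectors $\theta_j\in E_j$ by
$$\theta_1=e_1,\qquad\theta_{j+1}=\cos\varphi_j\,\theta_j+\sin\varphi_j\,e_{j+1},$$
and set $T(\xi)=4\theta_N$. If $\xi\in E_k$, then $\theta_N=\theta_{k+1}\in E_{k+1}$.

For a second point $\xi'$, with the corresponding quantities primed,
$$\begin{aligned}
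\|\theta_{j+1}-\theta'_{j+1}\|^2&=2-2\cos(\varphi_j-\varphi_j')+\cos\varphi_j\cos\varphi_j'\,\|\theta_j-\theta_j'\|^2\\
&\le|\xi_j-\xi_j'|^2+\|\theta_j-\theta_j'\|^2.
\end{aligned}$$
So $T$ is $4$-Lipschitz.

Put $b_j=\cos\varphi_j\,\langle\theta_j,\xi\rangle$. Then $b_1=\sin\varphi_1$ and
$$b_{j+1}=b_j\cos\varphi_{j+1}+\sin\varphi_j\sin\varphi_{j+1}.$$
We claim that $b_j\le1+2\cos\varphi_j$. This is clear for $j=1$. If it holds for $j$, then
$$b_{j+1}\le(1+\cos\varphi_j)\cos\varphi_{j+1}+\cos(\varphi_j-\varphi_{j+1})\le1+2\cos\varphi_{j+1}.$$
When $\xi_N=0$, we get $\langle\theta_N,\xi\rangle=b_N\le3$. Hence $\|T(\xi)-\xi\|\ge\langle4\theta_N-\xi,\theta_N\rangle\ge1$. $\square$

**Theorem 5.1** *Let $0<\mu<L$ and $0<\rho\le2^{-24}\mu(1-\sigma)^4$. For all finite $N,m$ and every $(N,m)$-method for $\mathcal N(\mu,L)$, there is $f\in\mathcal N(\mu,L)$ on which*
$$\|\hat x-p\|\ge\|p\|>0.$$
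*In particular, $Q(\mathcal N(\mu,L),\rho,\varepsilon)=\infty$ for every $\varepsilon<1$.*

**Proof.** We may assume $N\ge1$. Put $\delta=(1-\sigma)/20$ and $a=1-10\delta$. Let $K$ be the closed ball of radius $5$ about the origin of $\mathbb R^N$, and define
$$G(\xi)=-aP_K\xi+\delta\big(P_K\xi-T(\xi)\big),\qquad\ell(t)=\min\{1,|1-\delta t|\}.$$
Then $\|G(\xi)\|\le5a+9\delta\le5$. For $z=(\xi,t)\in\mathbb R^N\times\mathbb R$, set
$$q=(0,1/\delta),\qquad L^{-1}\Phi(z)=a(z-q)+\ell(t)\,(G(\xi),0).$$

If the factor $\ell\in[0,1]$ is held fixed, the first component of $L^{-1}\Phi$ is
$$a\big[(1-\ell)\xi+\ell(\xi-P_K\xi)\big]+\ell\delta\big(P_K\xi-T(\xi)\big).$$
This is $(a+5\delta)$-Lipschitz in $\xi$, and the last component is $a$-Lipschitz in $t$. The variation of $\ell$ adds at most $5\delta$ to the Lipschitz constant. Since $a+10\delta=1$, the operator $\Phi$ is $L$-Lipschitz. Moreover,
$$L^{-1}\langle\Phi(z),z-q\rangle\ge a\|z-q\|^2-5\delta\,|t-1/\delta|\,\|\xi\|\ge\sigma\|z-q\|^2.$$

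Now let $z=(\xi,0)\in E_k$ with $k<N$. Then $L^{-1}\Phi(z)=(b,-a/\delta)$, where
$$b=a(\xi-P_K\xi)+\delta\big(P_K\xi-T(\xi)\big)\in E_{k+1}.$$
If $\|\xi\|\le5$, Lemma 5.1 gives $\|b\|\ge\delta$. If $\|\xi\|>5$, the component of $b$ along $\xi/\|\xi\|$ is at least $\delta(5-4)$, so again $\|b\|\ge\delta$. Hence
$$\|\Phi(z)\|\le L\|b\|\sqrt{1+\delta^{-4}}\le2\delta^{-2}\|P_{k+1}\Phi(z)\|.$$
Thus (4.1) holds with $c=\delta^2/2$, and
$$\frac{\mu c^2}{16}=\frac{\mu(1-\sigma)^4}{64\cdot20^4}\ge\rho.$$
Since $d(q,E_N)=\|q\|$, Lemma 4.1 completes the proof. $\square$

**Remark 5.1** The proofs of Theorems 4.1 and 5.1 require only $\dim\mathbb H\ge m+3N+2$, where $N$ is the number of auxiliary queries being ruled out. In a Euclidean space of such a dimension, continuity is the same as joint weak continuity. The hard problems then satisfy assumptions (A1) and (A2) of [6], and $S=S_M$ is a single point. Both algorithms of [6] converge on them, and the rate in Proposition 3.1 does not depend on $N$ or $m$.

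**Conclusion.** For small $\rho/L$, function values cannot replace the subgradient step of [6] in deterministic methods without a large loss of efficiency. On the monotone class, the optimal dimension-free number of auxiliary problems grows with the exact exponent $\pi/(2\arcsin(\mu/L))$, which is unbounded in the condition number. On the Minty class, no number of auxiliary problems fixed independently of the dimension guarantees any reduction of the initial error.
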